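\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[toc,page]{appendix}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand\EE{\mathbb E}
\newcommand\cK{\mathcal K}
\newcommand\cR{\mathcal R}

\title{Worst Case Price of Anarchy for Scalar Linear Quadratic Games\\ with Mean Field Externalities of One Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how inefficient the $N$ player version of the scalar linear quadratic model of Carmona, Graves and Tan can be, when the interaction is fixed and an adversary chooses the private drift, the cost weights and the initial states. We assume that the mean control enters the drift but not the cost, and that all externalities have the same sign. Their strength is then measured by one number $\kappa$. The worst case price of anarchy is computed exactly for every $\kappa$ and every $N$, both for open loop equilibria and for linear Markovian closed loop equilibria. Both values converge from below to the mean field value $(1+\kappa)^2/(4\kappa)$. For fixed $N$ and large $\kappa$, the open loop value is of order $\kappa$, while the closed loop value is only of order $\kappa^{1/N}$. For $1<\kappa\le (N-1)^2$, the closed loop value is the larger of the two.
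\end{abstract}

\section{\textbf{Introduction}}
The price of anarchy compares the cost of a Nash equilibrium with the social optimum \cite{KP}. In routing games it can be bounded sharply in terms of the type of congestion alone, whatever the network \cite{RT}. Carmona, Graves and Tan \cite{CGT} defined this ratio for mean field games and computed it for a scalar linear quadratic model. They characterized when it equals one, and studied its limits as one coefficient at a time tends to zero or infinity. Cardaliaguet and Rainer \cite{CR} estimated the difference of the two costs in nonlinear models, with constants which depend on the data. Later comparisons of equilibria and optima include \cite{CDDL,HY}.

The closest finite player work is that of Ba\c{s}ar and Zhu \cite{BZ}, in which all players control one shared scalar state over an infinite horizon. They bound the closed loop price of anarchy in terms of the coefficients. They also show that, in a large population regime, the ratio of closed loop to open loop costs lies between $1/\sqrt2$ and $\sqrt2$. Sharp bounds depending only on the strength of the interaction are known for static pricing games \cite{FP,CJJ}. We know of no such bound for closed loop equilibria of the model considered here.

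The model of \cite{CGT} separates the coefficients through which players affect each other from those which are private. We fix the former and maximize over the latter. \emph{How does the resulting worst case depend on the number of players, and on whether they react to each other's states?} Theorem \ref{th:main} gives the exact answer when the mean control does not enter the cost and the externalities have one sign (Assumption \ref{as}). For example, suppose that the interaction is only through the drift (\ref{eq:X}) below, with $\bar b_1,\bar b_2\ge0$, and let $\kappa=(1+\bar b_2/b_2)e^{\bar b_1T}$. As $\kappa\to\infty$, the worst case price of anarchy is equivalent to:
\[
\frac{\kappa}{4}\quad\text{(mean field)},\qquad
\frac{\kappa}{4N}\quad\text{(open loop)},\qquad
\frac{N\,\kappa^{1/N}}{(N+1)^{1+1/N}}\quad\text{(closed loop)}.
\]
So feedback divides the exponential growth rate in $T$ by $N$, although the mean field limit does not distinguish between the two kinds of equilibria. The first two bounds come from the classical Kantorovich--Cassels inequality. The closed loop bound is the main contribution, and rests on an invariant convex cone for the coupled Riccati equations.

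There are $N\ge2$ players, with real states:
\begin{equation}\label{eq:X}
dX^i_t=\big(b_1X^i_t+\bar b_1\bar X_t+b_2\alpha^i_t+\bar b_2\bar\alpha_t\big)dt+\sigma dW^i_t,\qquad X^i_0=\xi^i,\qquad t\in[0,T].
\end{equation}
Here $\bar X_t$ and $\bar\alpha_t$ are the averages of the $N$ states and controls, and the $W^i$ are independent Brownian motions. The vector $(\xi^1,\dots,\xi^N)$ is square integrable and independent of the noise, and is otherwise arbitrary. All coefficients are real constants, with $\sigma>0$, $b_2>0$ and:
\[
\beta:=1+\bar b_2/b_2>0 .
\]

\subsubsection*{\textbf{Cost Functionals}}
Player $i$ minimizes:
\[
J^i=\frac12\EE\bigg[\int_0^T\Big(q(X^i_t)^2+\bar q(X^i_t-s\bar X_t)^2+r(\alpha^i_t)^2\Big)dt+q_T(X^i_T)^2+\bar q_T(X^i_T-s_T\bar X_T)^2\bigg].
\]
We assume that $r>0$, that $s,s_T<1$, and that the weights $q,\bar q,q_T,\bar q_T$ are non-negative and not all zero. These are the costs of \cite{CGT} with $\bar r=0$.

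\subsubsection*{\textbf{Social Cost}}
Controls are square integrable and progressively measurable for the filtration generated by all the $\xi^i$ and $W^i$. We write $\EE_t$ for the conditional expectation at time $t$. The social cost is $SC=\frac1N\sum_iJ^i$, and $SC^*$ denotes its minimum over all controls.

\subsection{\textbf{Nash Equilibria}}
An \emph{open loop} (OL) equilibrium is a family of control processes such that no player gains by deviating while the other processes are unchanged.

A \emph{closed loop} (CL) equilibrium is a family of feedback functions $\phi^i(t,x^1,\dots,x^N)$, linear in the states with continuous coefficients, such that from every initial time and state no player gains by deviating while the other feedback functions are unchanged. We do not consider nonlinear or history dependent closed loop equilibria.

In the \emph{mean field game} (MFG), one representative player takes deterministic flows $\bar X_t,\bar\alpha_t$ as given, and in equilibrium they equal $\EE X_t,\EE\alpha_t$. The social cost is the cost of this player. The planner imposes these two equalities before minimizing.

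\subsection{\textbf{Price of Anarchy}}
Under our assumptions each of the three equilibria exists and is unique. We denote the corresponding ratios $SC/SC^*$ by $PoA^{OL}_N$, $PoA^{CL}_N$ and $PoA^{MFG}$. The last one is the quantity studied in \cite{CGT}.

Sections \ref{sub:modes}--\ref{sub:CL} solve the games and bound their costs. The main theorem and its limiting cases are in section \ref{sub:results}, and the invariant cone is constructed in the appendix.

\section{\textbf{Worst Case Price of Anarchy for Linear Quadratic Games}}
Let $\Gamma=\{\beta,\ \beta(1-s),\ \beta(1-s_T)\}$. A unit of control moves each of the quantities $X^i$, $X^i-s\bar X$, $X^i-s_T\bar X$ at later times. In a large population, the elements of $e^{\bar b_1t}\Gamma$ are the ratios between this effect, after a time $t$, when everybody applies the control and when player $i$ alone does.

\begin{assumption}[Externalities of one sign]\label{as}
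One of the following holds:
\begin{itemize}\itemsep=-2pt
\item $\bar b_1\ge0$ and $\min\Gamma\ge1$, in which case $\kappa:=e^{\bar b_1T}\max\Gamma$;
\item $\bar b_1\le0$ and $\max\Gamma\le1$, in which case $\kappa:=e^{\bar b_1T}\min\Gamma$.
\end{itemize}
\end{assumption}
This covers interaction through the drift alone with $\bar b_1\bar b_2\ge0$, and interaction through the costs alone with $s,s_T\in[0,1)$.

Let $I_\kappa$ be the closed interval with endpoints $1$ and $\kappa$. For $\theta\in[0,1]$ and $\kappa>0$, define:
\begin{equation}\label{eq:Pi}
K(z)=\frac{(1+z)^2}{4z},\qquad A_\theta(z)=1-\theta+\theta z,\qquad
\Pi_{\theta,\kappa}(z)=1+\theta^2\,\frac{z-1}{z^{1+\theta}}\int_z^\kappa\frac{y^\theta}{A_\theta(y)}\,dy,
\end{equation}
\begin{equation}\label{eq:F}
F^{OL}_\theta(\kappa)=K\big(A_\theta(\kappa)\big),\qquad\qquad F^{CL}_\theta(\kappa)=\max_{z\in I_\kappa}\Pi_{\theta,\kappa}(z).
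\end{equation}
Note that $K(z)=K(1/z)$. We set $\epsilon=1/N$. Sections \ref{sub:modes} and \ref{sub:OL} also apply to the mean field game, with $\epsilon=0$ and with expectations in place of averages over players.

\subsection{\textbf{The Two Modes and the Central Planner}}\label{sub:modes}
Let $\tilde X^i=X^i-\bar X$ and $\tilde\alpha^i=\alpha^i-\bar\alpha$. For $j=0,1,2$, define measures on $[0,T]$ by:
\[
C_j(dt)=\big(q+\bar q(1-s)^j\big)dt+\big(q_T+\bar q_T(1-s_T)^j\big)\delta_T(dt).
\]
Integrals against these measures always include the point $T$. We have:
\begin{equation}\label{eq:J}
2J^i=\EE\int_0^T\Big[(\tilde X^i_t)^2C_0(dt)+2\tilde X^i_t\bar X_t\,C_1(dt)+\bar X_t^2\,C_2(dt)+r(\tilde\alpha^i_t+\bar\alpha_t)^2dt\Big].
\end{equation}
The cross terms vanish on averaging over $i$. The social cost therefore splits into scalar problems of the form:
\begin{equation}\label{eq:mode}
dY_t=(aY_t+b\gamma_t)dt+\varsigma\, dB_t,\qquad \text{with cost}\quad\frac12\EE\int_0^T\big[Y_t^2\,C(dt)+r\gamma_t^2dt\big],
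\end{equation}
where $B$ is a Brownian motion and $\varsigma\ge0$. They are of two kinds:
\begin{itemize}\itemsep=-2pt
\item the \emph{fluctuation mode}, $(Y,\gamma)=(\tilde X^i,\tilde\alpha^i)$, with $(a,b,C)=(b_1,b_2,C_0)$;
\item the \emph{mean mode}, $(Y,\gamma)=(\bar X,\bar\alpha)$, with $(a,b,C)=(b_1+\bar b_1,\beta b_2,C_2)$.
\end{itemize}
If $\gamma_t$ is a deterministic multiple of $Y_t$, the cost in (\ref{eq:mode}) equals:
\begin{equation}\label{eq:cost}
\frac12p(0)\,\EE Y_0^2+\frac{\varsigma^2}2\int_0^Tp(t)dt,
\end{equation}
where $p(t)/2$ is the cost of the same feedback without noise, started from $Y_t=1$. The minimal cost is given by (\ref{eq:cost}) with $p$ replaced by the solution $p^*$ of the usual Riccati equation. The optimal feedback is linear, so it respects the constraint $\sum_i\tilde\alpha^i=0$. Hence the planner minimizes each mode separately, and $SC^*>0$.

\begin{lemma}\label{le:modes}
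Suppose that an equilibrium acts by a linear feedback in each mode. If $p\le Fp^*$ on $[0,T]$ in both modes, then $PoA\le F$. For either mode, the supremum of $PoA$ over the initial states is at least $p(0)/p^*(0)$.
\end{lemma}
\begin{proof}
Both claims follow from (\ref{eq:cost}). For the second, multiply the initial states by a factor tending to infinity. Take them equal and nonzero for the mean mode, and not all zero but with zero average for the fluctuation mode.
\end{proof}

\subsection{\textbf{Open Loop Equilibria and the Mean Field Game}}\label{sub:OL}
The cost $J^i$ is strictly convex in $\alpha^i$, so equilibria are characterized by first order conditions. A perturbation $h$ of $\alpha^i$ changes $\tilde\alpha^i$ by $(1-\epsilon)h$ and $\bar\alpha$ by $\epsilon h$. From (\ref{eq:J}), the condition for player $i$ is:
\begin{align*}
r\alpha^i_t=-b_2\,\EE_t\int_t^Te^{b_1(u-t)}\Big[&(1-\epsilon)\big(\tilde X^i_uC_0(du)+\bar X_uC_1(du)\big)\\
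&+\epsilon\beta e^{\bar b_1(u-t)}\big(\tilde X^i_uC_1(du)+\bar X_uC_2(du)\big)\Big].
\end{align*}
Averaging over $i$ and subtracting the average gives one equation for each mode:
\begin{equation}\label{eq:FOC}
r\gamma_t=-b\,\EE_t\int_t^TG(t,u)e^{a(u-t)}Y_u\,C(du).
\end{equation}
For the fluctuation mode and the mean mode, respectively, the kernel $G(t,u)$ is:
\begin{equation}\label{eq:G}
A_\epsilon\Big(\beta e^{\bar b_1(u-t)}\frac{dC_1}{dC_0}(u)\Big)
\qquad\text{and}\qquad
A_{1-\epsilon}\Big(\Big[\beta e^{\bar b_1(u-t)}\frac{dC_2}{dC_1}(u)\Big]^{-1}\Big).
\end{equation}
Consider the deterministic equation:
\begin{equation}\label{eq:y}
\dot y_t=ay_t-\frac{b^2}r\int_t^TG(t,u)e^{a(u-t)}y_u\,C(du).
\end{equation}
Given $y_T$, it is a backward Volterra equation for $e^{-at}y_t$ with a bounded non-negative kernel. Its solutions on any interval $[t,T]$ are therefore the multiples of one positive solution $y$.

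If (\ref{eq:FOC}) holds, then $u\mapsto\EE_tY_u$ solves (\ref{eq:y}) on $[t,T]$, so $\EE_tY_u=Y_ty_u/y_t$. Substituting in (\ref{eq:FOC}) gives $b\gamma_t=(\dot y_t/y_t-a)Y_t$. Conversely, this control satisfies (\ref{eq:FOC}). Thus there is a unique equilibrium, and Lemma \ref{le:modes} applies to it.

The next lemma combines a duality identity with the argument behind Cassels' form of the Kantorovich inequality \cite{Watson}. The same constant appears in the static bounds of \cite{FP,CJJ}.

\begin{lemma}\label{le:K}
If the number $1$ and all the values of $G$ lie in $[\ell,\Lambda\ell]$ with $\ell>0$, then $p\le K(\Lambda)p^*$ on $[0,T]$.
\end{lemma}
\begin{proof}
The argument is the same for every starting time, so we take $t=0$ and $y_0=1$. In the Hilbert space $L^2(r\,dt)\times L^2(C)$, let $Z=(\gamma,y)$ be the noiseless equilibrium pair and $Z^*$ the noiseless optimal pair. Then $\|Z\|^2=p(0)$ and $\|Z^*\|^2=p^*(0)$. Set:
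\[
\pi_t=\ell\int_t^Te^{a(u-t)}y_u\,C(du),\qquad Z'=(-b\pi/r,\ \ell y).
\]
By variation of constants and Fubini's theorem, every noiseless control and state pair starting from $1$ has inner product $\pi_0$ with $Z'$. In particular, $\langle Z,Z'\rangle=\langle Z^*,Z'\rangle\le\|Z^*\|\|Z'\|$.

By (\ref{eq:FOC}), $Z$ is the pointwise product of $Z'$ and a function with values in $[1,\Lambda]$. Hence $\langle Z-Z',Z-\Lambda Z'\rangle\le0$, and:
\[
\|Z\|^2\le(1+\Lambda)\|Z^*\|\|Z'\|-\Lambda\|Z'\|^2\le K(\Lambda)\|Z^*\|^2.\qedhere
\]
\end{proof}

\subsection{\textbf{Closed Loop Equilibria}}\label{sub:CL}
Against linear feedbacks, each player faces a linear quadratic problem with a unique optimal feedback. Closed loop equilibria therefore correspond to solutions on $[0,T]$ of the $N$ coupled Riccati equations of these problems (see \cite[Chapter 6]{BO}). This is a polynomial terminal value problem, so it has at most one solution.

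As in \cite{CFS}, symmetry reduces its size. Write the quadratic part of the value function of player $i$ as $\frac12(p_0\tilde x_i^2+2p_1\tilde x_i\bar x+p_2\bar x^2)$. With $\tau=T-t$, set $P_j(\tau)=\beta^jb_2^2\,p_j(t)/r$. Minimizing the Hamiltonian of player $i$ gives:
\[
r\alpha^i=-b_2\big[(1-\epsilon)(p_0\tilde x_i+p_1\bar x)+\epsilon\beta(p_1\tilde x_i+p_2\bar x)\big].
\]
Equivalently, $b_2\tilde\alpha^i=-k\tilde x_i$ and $\beta b_2\bar\alpha=-l\bar x$, where, with $\theta=\epsilon$:
\begin{equation}\label{eq:kl}
k=(1-\theta)P_0+\theta P_1,\qquad l=(1-\theta)P_1+\theta P_2.
\end{equation}
The function $p$ of section \ref{sub:modes} is $p_0$ for the fluctuation mode and $p_2$ for the mean mode.

Let $w(\tau)=b_2^2p^*(t)/r$, with $p^*$ taken for the fluctuation mode, and let $x=(P_0,P_1,P_2,w)$. Matching the coefficients of $\tilde x_i^2$, $\tilde x_i\bar x$ and $\bar x^2$ in the Hamilton--Jacobi--Bellman equation, and appending the planner's Riccati equation, we obtain:
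\begin{equation}\label{eq:Ric}
\frac{dx}{d\tau}=V_\theta(x)+(2b_1+\bar b_1L)x+f,\qquad x(0)=f_T.
\end{equation}
Here $L=\operatorname{diag}(0,1,2,0)$ and, with $v(z)=(1,z,z^2,1)$:
\begin{gather}
V_\theta(x)=\big(k^2-2kP_0,\ \ kl-(k+l)P_1,\ \ l^2-2lP_2,\ \ -w^2\big),\label{eq:V}\\
f=\frac{b_2^2}r\big[q\,v(\beta)+\bar q\,v(\beta(1-s))\big],\qquad
f_T=\frac{b_2^2}r\big[q_Tv(\beta)+\bar q_Tv(\beta(1-s_T))\big].\nonumber
\end{gather}
The two modes are exchanged by a symmetry. Let $\bar w(\tau)=\beta^2b_2^2p^*(t)/r$, with $p^*$ now taken for the mean mode. Then $(P_2,P_1,P_0,\bar w)$ solves (\ref{eq:Ric}) after the substitutions:
\begin{equation}\label{eq:sym}
\theta\to1-\epsilon,\qquad(b_1,\bar b_1)\to(b_1+\bar b_1,-\bar b_1),\qquad v(z)\to z^2v(1/z).
\end{equation}
These replace the elements of $\Gamma$ by their reciprocals. They exchange the two cases of Assumption \ref{as}, and turn $\kappa$ into $1/\kappa$.

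\begin{proposition}\label{pr:CL}
Under Assumption \ref{as}, the closed loop equilibrium exists, and on $[0,T]$:
\[
P_0\le F^{CL}_{\epsilon}(\kappa)\,w,\qquad P_2\le F^{CL}_{1-\epsilon}(1/\kappa)\,\bar w.
\]
\end{proposition}
\begin{proof}
We use the closed convex cones $\cK_\kappa$ of Lemma \ref{le:cone} in the appendix. Let $\kappa(\tau)=\kappa e^{-\bar b_1(T-\tau)}$. By Assumption \ref{as}, $\Gamma\subset I_{\kappa(\tau)}$ for all $\tau\in[0,T]$. So $f$ and $f_T$ belong to $\cK_{\kappa(\tau)}$, by part (i) of the lemma.

Let $\Psi_h$ be the local flow of $V_\theta$. By parts (ii) and (iii), the map:
\[
x\longmapsto e^{h(2b_1+\bar b_1L)}\big(\Psi_h(x)+hf\big)
\]
sends $\cK_{\kappa(\tau)}$ into $\cK_{\kappa(\tau+h)}$ wherever it is defined. This map is a smooth and consistent one step scheme for (\ref{eq:Ric}). Its iterates therefore converge to the solution, as $h\to0$, on every compact interval of existence. Since the cones are closed, $x(\tau)\in\cK_{\kappa(\tau)}$ as long as the solution exists.

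Parts (i) and (ii) now give $0\le P_0\le F^{CL}_\epsilon(\kappa)w$ and $0\le P_1\le\max(1,\kappa)P_0$. The symmetry (\ref{eq:sym}) gives $0\le P_2\le F^{CL}_{1-\epsilon}(1/\kappa)\bar w$. As $w$ and $\bar w$ are bounded on $[0,T]$, the solution does not blow up.
\end{proof}

\subsection{\textbf{Theoretical Results}}\label{sub:results}

\begin{theorem}\label{th:main}
Let $N\ge2$ and let Assumption \ref{as} hold. The open loop, closed loop and mean field equilibria exist and are unique. With the functions defined in (\ref{eq:Pi})--(\ref{eq:F}):
\begin{align*}
PoA^{OL}_N&\le M^{OL}_N(\kappa):=\max\Big\{F^{OL}_{1/N}(\kappa),\ F^{OL}_{1-1/N}(1/\kappa)\Big\},\\
PoA^{CL}_N&\le M^{CL}_N(\kappa):=\max\Big\{F^{CL}_{1/N}(\kappa),\ F^{CL}_{1-1/N}(1/\kappa)\Big\},\\
PoA^{MFG}&\le K(\kappa).
\end{align*}
The three bounds are sharp for every $N$ and every $\kappa>0$. More precisely, whenever $s=s_T$, each right hand side is the supremum of the left hand side over $b_1\ge0$, the weights $q,\bar q,q_T,\bar q_T$ and the initial states, with all other coefficients fixed.
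\end{theorem}

\begin{proof}
\textbf{Upper bounds.} Existence and uniqueness were shown above. The closed loop bound follows from Proposition \ref{pr:CL} and Lemma \ref{le:modes}.

The values of $\beta\,dC_1/dC_0$ and $\beta\,dC_2/dC_1$ are weighted averages of elements of $\Gamma$. Hence the first kernel in (\ref{eq:G}) lies between $1$ and $A_\epsilon(\kappa)$, and the second lies between $1$ and $A_{1-\epsilon}(1/\kappa)$. Lemmas \ref{le:modes} and \ref{le:K} give the open loop bound, and for $\epsilon=0$ the mean field bound.

For sharpness we may assume $\kappa\ne1$. Since $s=s_T$, the number $\kappa e^{-\bar b_1T}$ equals $\beta$ or $\beta(1-s_T)$. Keep only the weight $q_T$ in the first case and only $\bar q_T$ in the second, and set the other three weights to zero. By Lemma \ref{le:modes}, it suffices to treat each mode separately and to make $p(0)/p^*(0)$ approach the corresponding term of the maximum.

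\medskip
\textbf{Sharpness: open loop and mean field.} Now $C=D\delta_T$, where $D>0$ is at our disposal. The number $g=G(0,T)$ equals $A_\epsilon(\kappa)$ for the fluctuation mode and $A_{1-\epsilon}(1/\kappa)$ for the mean mode. Set:
\[
n_j=\frac{b^2D}r\int_0^TG(t,T)^je^{2a(T-t)}dt,\qquad j=0,1,2.
\]
Solving (\ref{eq:y}) with $y_0=1$ gives $y_T=e^{aT}/(1+n_1)$ and $p(0)=Dy_T^2(1+n_2)$. The planner corresponds to $G\equiv1$. Therefore:
\[
\frac{p(0)}{p^*(0)}=\frac{(1+n_0)(1+n_2)}{(1+n_1)^2}.
\]
Let $b_1\to\infty$, choosing $D$ so that $n_0=1/g$. The kernel $G$ does not depend on $b_1$, and the weight $e^{2a(T-t)}$ concentrates at $t=0$. So $n_1\to1$ and $n_2\to g$, and the ratio tends to $K(g)$.

\medskip
\textbf{Sharpness: closed loop.} By (\ref{eq:sym}), it is enough to treat the ratio $P_0/w$ for an arbitrary $\theta\in(0,1)$. We have $f=0$ and $x(0)=h_0\,v(\kappa e^{-\bar b_1T})$, where $h_0>0$ is at our disposal. Define:
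\[
S=e^{-\bar b_1(T-\tau)L},\qquad\hat x=h_0^{-1}e^{-2b_1\tau}S^{-1}x,\qquad\eta=h_0\int_0^\tau e^{2b_1u}du .
\]
Since $V_\theta$ is homogeneous of degree two, $d\hat x/d\eta=S^{-1}V_\theta(S\hat x)$, with $\hat x(0)=v(\kappa)$. The ratio $P_0/w$ is the same for $x$ and $\hat x$.

Choose $h_0$ so that $\tau=T$ corresponds to the time $\eta_*$ of Lemma \ref{le:cone}(iv). For $b_1>0$ we then have $T-\tau\le\ln(\eta_*/\eta)/(2b_1)$. As $b_1\to\infty$, the matrices $S$ and $S^{-1}$ stay bounded and tend to the identity for each $\eta\in(0,\eta_*]$. By Gronwall's lemma, $\hat x(\eta_*)\to\Psi_{\eta_*}(v(\kappa))$. At this limit point, $P_0/w=F^{CL}_\theta(\kappa)$.
\end{proof}

\begin{remark}
The second term in each maximum comes from the mean mode, and is approached with equal deterministic initial states. The first comes from the fluctuation mode, which is efficient in the mean field game. It is approached with initial states summing to zero. The upper bounds hold for independent and identically distributed initial states, but we do not claim that the first term is sharp in that smaller class.
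\end{remark}

We now compare the three worst cases. Since $A_{1-\epsilon}(1/\kappa)=A_\epsilon(\kappa)/\kappa$, we can write:
\begin{equation}\label{eq:MOL}
M^{OL}_N(\kappa)=\max\{K(A),K(\kappa/A)\},\qquad A=1+\frac{\kappa-1}N .
\end{equation}

\begin{lemma}\label{le:comp}
Let $\theta\in(0,1)$, $\kappa\ne1$ and $c_\theta=\theta^\theta/(1+\theta)^{1+\theta}$. Then $F^{CL}_\theta(\kappa)<K(\kappa)$. Moreover:
\begin{enumerate}\itemsep=0pt
\item[(i)] If $\kappa<1$, then $F^{OL}_\theta(\kappa)<F^{CL}_\theta(\kappa)<1/(1-\theta^2)$.
\item[(ii)] If $\kappa>1$, then $F^{CL}_\theta(\kappa)<F^{OL}_\theta(\kappa)$ and $(\kappa^\theta-2)/8\le F^{CL}_\theta(\kappa)\le1+c_\theta\kappa^\theta$.
\item[(iii)] As $\kappa\to\infty$, $F^{CL}_\theta(\kappa)\sim c_\theta\kappa^\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Pi=\Pi_{\theta,\kappa}$. For $g\neq1$, the function $Z\mapsto1+(Z-1)(g-Z)/Z^2$ has a single critical point in $I_g$, where it reaches its maximum $K(g)$. Taking $Z=A_\theta(z)$ shows that $F^{OL}_\theta(\kappa)$ is the maximum over $I_\kappa$ of:
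\[
\Pi^o(z)=1+\theta^2\,\frac{(z-1)(\kappa-z)}{A_\theta(z)^2}.
\]
By Lemma \ref{le:Pi}(i) in the appendix, for $z\in I_\kappa$:
\[
\Pi(z)\le1+\theta^2\,\frac{(z-1)(\kappa-z)}{zA_\theta(z)}.
\]
Since $A_\theta(z)\ge\theta z$, this gives $F^{CL}_\theta(\kappa)-1\le\theta(K(\kappa)-1)$, and so $F^{CL}_\theta(\kappa)<K(\kappa)$. Since $z>A_\theta(z)$ for $z>1$, it also gives the first inequality in (ii).

The function $\Pi^o$ satisfies (\ref{eq:ODE}) with $\chi$ replaced by $(z-1)A_\theta(z)^2$. Subtracting the two equations and integrating, we find:
\[
\Pi(z)-\Pi^o(z)=(1-\theta)\frac{1-z}{z^{1+\theta}}\int_\kappa^zy^\theta\,(\Pi^o)'(y)\,dy .
\]
For $\kappa<1$ this is positive at the maximizer of $\Pi^o$, which proves the first inequality in (i). The second follows from (\ref{eq:star}), because $|\zeta_*|<1$.

For $\kappa>1$, the bound $A_\theta(y)\ge\theta y$ gives $\Pi(z)\le1+(z-1)z^{-1-\theta}\kappa^\theta$. The maximum of $(z-1)z^{-1-\theta}$ is $c_\theta$, reached at $z_0=1+1/\theta$. This proves the upper bound in (ii). Evaluating $\Pi$ at $z_0$, and using $A_\theta(y)\sim\theta y$ as $y\to\infty$, proves (iii).

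Finally, we have $c_\theta\ge1/4$, $z_0^\theta\le2$, and $A_\theta(y)\le2\theta y$ for $y\ge z_0$. So $\Pi(z_0)\ge(\kappa^\theta-2)/8$ if $\kappa\ge z_0$. If $\kappa<z_0$, this lower bound is negative.
\end{proof}

\begin{proposition}[Large populations and strong externalities]
For $\kappa\ne1$, both $M^{OL}_N(\kappa)$ and $M^{CL}_N(\kappa)$ are smaller than $K(\kappa)$, and converge to it as $N\to\infty$. For fixed $N$:
\[
\begin{array}{lll}
M^{OL}_N(\kappa)\sim\dfrac\kappa{4N},\qquad&M^{CL}_N(\kappa)\sim c_{1/N}\,\kappa^{1/N},\qquad&\text{as }\kappa\to\infty,\\[10pt]
M^{OL}_N(\kappa)\sim\dfrac{N-1}{4N\kappa},&M^{CL}_N(\kappa)\sim c_{1-1/N}\,\kappa^{-(1-1/N)},\qquad&\text{as }\kappa\to0.
\end{array}
\]
\end{proposition}
\begin{proof}
The open loop statements follow from (\ref{eq:MOL}). The closed loop statements follow from Lemma \ref{le:comp}, together with the continuity of $F^{CL}_\theta$ in $\theta$ and the identity $F^{CL}_1=K$.
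\end{proof}

In particular, for each $N$ the ratio of open loop to closed loop social costs is unbounded over our class of models. The next result shows that feedback can also be harmful.

\begin{proposition}[Comparison of information structures]
If $1<\kappa\le(N-1)^2$, then $M^{CL}_N(\kappa)>M^{OL}_N(\kappa)$. If $\kappa\ge N^2+(N-1)^2$, then $M^{CL}_N(\kappa)<M^{OL}_N(\kappa)$.
\end{proposition}
\begin{proof}
Let $A$ be as in (\ref{eq:MOL}). We have $N(A-\sqrt\kappa)=(\sqrt\kappa-1)(\sqrt\kappa-N+1)$. In the first case, therefore, $1<A\le\kappa/A$. So $M^{OL}_N(\kappa)=F^{OL}_{1-\epsilon}(1/\kappa)$, and Lemma \ref{le:comp}(i) applies.

In the second case $A\ge2N-1$, and Lemma \ref{le:comp} gives:
\[
F^{CL}_\epsilon(\kappa)<K(A),\qquad F^{CL}_{1-\epsilon}(1/\kappa)<\frac{N^2}{2N-1}=K(2N-1)\le K(A).\qedhere
\]
\end{proof}

When $\kappa$ is large, small groups overreact to fluctuations and large groups underreact to the mean. The smallest worst case occurs at an intermediate population size.

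\begin{proposition}[Best population size]
As $\kappa\to\infty$:
\[
\min_{N\ge2}M^{OL}_N(\kappa)\sim\frac{\sqrt\kappa}4,\qquad\qquad\min_{N\ge2}M^{CL}_N(\kappa)\sim\frac{\ln\kappa}{2\ln\ln\kappa}.
\]
\end{proposition}
\begin{proof}
By (\ref{eq:MOL}), $M^{OL}_N(\kappa)\ge K(\sqrt\kappa)$, and the choice $N=\lceil\sqrt\kappa\rceil$ gives $A\sim\sqrt\kappa$. This proves the first claim.

Let $n=\ln\kappa/\ln\ln\kappa$, so that $\kappa^{1/n}=\ln\kappa$. Fix $\delta>0$ and take $N=\lceil(1+\delta)n\rceil$. Lemma \ref{le:comp} bounds the two terms of $M^{CL}_N(\kappa)$ by $1+(\ln\kappa)^{1/(1+\delta)}=o(n)$ and by $N^2/(2N-1)\sim(1+\delta)n/2$. This gives the upper bound.

For the lower bound, if $N\le n$, then $F^{CL}_{1/N}(\kappa)\ge(\ln\kappa-2)/8$, which exceeds $n$ for large $\kappa$. If $N>n$, take $\theta=1-1/N$ and $z=\kappa^{-1/2}$. For $y\le z$ we have $A_\theta(y)\le1/n+z$, and so:
\[
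F^{CL}_\theta(1/\kappa)\ge\Pi_{\theta,1/\kappa}(z)\ge\frac{\theta^2(1-z)(1-z^{1+\theta})}{(1+\theta)(1/n+z)}\ge\frac{(1-1/n)^2(1-z)^2}{2(1/n+z)}\sim\frac n2 .\qedhere
\]
\end{proof}

\subsection{\textbf{Numerical Results}}
For two players the integral in (\ref{eq:Pi}) is elementary. With $\psi(y)=\sqrt y-\arctan\sqrt y$:
\[
F^{CL}_{1/2}(\kappa)=1+\max_{z\in I_\kappa}\frac{z-1}{z^{3/2}}\big(\psi(\kappa)-\psi(z)\big).
\]
Rounded values of the three worst cases are as follows.
\begin{center}
\begin{tabular}{c|ccc}
$\kappa$&$K(\kappa)$&$M^{OL}_2(\kappa)$&$M^{CL}_2(\kappa)$\\\hline
$10$&$3.03$&$1.92$&$1.51$\\
$10^2$&$25.5$&$13.1$&$4.03$\\
$10^4$&$2500$&$1250$&$38.6$
\end{tabular}
\end{center}

\section{\textbf{Conclusion}}
For externalities of one sign, and with no mean control in the cost, we found the exact worst case price of anarchy of the $N$ player version of the model of \cite{CGT}. It depends only on $\kappa$, on $N$, and on whether the equilibrium is open loop or linear Markovian. Terminal costs alone suffice to approach it. The mean field value bounds both finite player values, but for large $\kappa$ it overstates the closed loop value by a power of $\kappa$.

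We have not determined the worst case for externalities of mixed signs, or for $\bar r>0$.

\begin{appendices}

\section{\textbf{An Invariant Cone for the Coupled Riccati Equations}}
Fix $\theta\in(0,1)$, and write $A=A_\theta$, $\Pi_\kappa=\Pi_{\theta,\kappa}$ and $F(\kappa)=F^{CL}_\theta(\kappa)$. We use $z$ and $\zeta=z-1$ interchangeably as coordinates on $I_\kappa$. \emph{Outward} means in the direction of increasing $|\zeta|$. Let $\chi=z\zeta A(z)$, and define on $I_\kappa$:
\[
\Omega_\kappa(z)=1\big/\max\{\Pi_\kappa(y):\ y\text{ between }z\text{ and }\kappa\}.
\]
Since $\Pi_\kappa(\kappa)=1$, we have $1/F(\kappa)\le\Omega_\kappa\le1$.

\begin{lemma}\label{le:Pi}
Let $\kappa\ne1$.
\begin{enumerate}\itemsep=0pt
\item[(i)] The function $z^\theta/A(z)$ decreases outward.
\item[(ii)] The function $\Pi=\Pi_\kappa$ satisfies:
\begin{equation}\label{eq:ODE}
\chi\,\Pi'=(1-\theta^2\zeta^2)\Pi-1.
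\end{equation}
It has exactly one critical point $\zeta_*$ in the interior of $I_\kappa$. This point is its maximizer, and:
\begin{equation}\label{eq:star}
\omega:=1/F(\kappa)=1-\theta^2\zeta_*^2 .
\end{equation}
\item[(iii)] The function $\Omega=\Omega_\kappa$ is of class $C^1$, and equals $\omega$ for $|\zeta|\le|\zeta_*|$. For $|\zeta|\ge|\zeta_*|$, it increases strictly outward, $\zeta\Omega'$ is non-decreasing outward, and:
\begin{equation}\label{eq:Om}
\chi\,\Omega'=\Omega\,(\Omega-1+\theta^2\zeta^2).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The logarithmic derivative of $z^\theta/A(z)$ is $-\theta(1-\theta)\zeta/(zA(z))$, which proves (i).

Equation (\ref{eq:ODE}) follows by differentiating (\ref{eq:Pi}). The function $\Pi$ equals $1$ at both ends of $I_\kappa$ and exceeds $1$ inside. At an interior critical point, differentiating (\ref{eq:ODE}) gives $\chi\Pi''=-2\theta^2\zeta\Pi$, so $\Pi''<0$. There is therefore only one such point, and (\ref{eq:ODE}) at that point is (\ref{eq:star}).

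Beyond $\zeta_*$ we have $\Omega=1/\Pi$, which gives (\ref{eq:Om}). On this part of the interval:
\[
\zeta\Omega'=\Omega\cdot\frac{\zeta^2}{(1+\zeta)(1+\theta\zeta)}\cdot\Big(\theta^2-\frac{1-\Omega}{\zeta^2}\Big).
\]
For either sign of $\zeta$, the three factors are non-negative and non-decreasing outward.
\end{proof}

Let $\cK_\kappa\subset\mathbb R^4$ be the convex cone generated by:
\[
\big(1,z,z^2,\Omega_\kappa(z)\big)\ \text{ for }z\in I_\kappa,\qquad(0,0,1,0),\qquad(0,0,0,1).
\]
The generators form a compact subset of the non-negative orthant which does not contain the origin, so $\cK_\kappa$ is closed.

\begin{lemma}\label{le:cone}
The cones $\cK_\kappa$ have the following properties.
\begin{enumerate}\itemsep=0pt
\item[(i)] $v(z)\in\cK_\kappa$ for $z\in I_\kappa$. On $\cK_\kappa$ we have $0\le P_0\le F(\kappa)w$ and $0\le P_1\le\max(1,\kappa)P_0$.
\item[(ii)] If $\kappa,\lambda\ge1$ or $\kappa,\lambda\in(0,1]$, then $\operatorname{diag}(1,\lambda,\lambda^2,1)\,\cK_\kappa\subset\cK_{\lambda\kappa}$ and $F(\kappa)\le F(\lambda\kappa)$.
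\item[(iii)] $\cK_\kappa$ is forward invariant under the flow of $V_\theta$.
\item[(iv)] If $\kappa\ne1$, the trajectory of $V_\theta$ starting at $v(\kappa)$ satisfies $P_0=F(\kappa)w$ at some finite time $\eta_*>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $1/F(\kappa)\le\Omega_\kappa\le1$. For (ii), a change of variables gives:
\[
\Pi_{\lambda\kappa}(\lambda z)=1+\frac{\theta^2}{z^{1+\theta}}\int_z^\kappa y^\theta\,\frac{\lambda z-1}{1-\theta+\theta\lambda y}\,dy .
\]
The last fraction increases with $\lambda$. Taking the orientation of the integral into account, we get $\Pi_{\lambda\kappa}(\lambda z)\ge\Pi_\kappa(z)$ on $I_\kappa$ in both cases. Hence $\Omega_{\lambda\kappa}(\lambda z)\le\Omega_\kappa(z)$, and (ii) follows.

For the other two parts we use the coordinates:
\[
m=(m_0,m_1,m_2)=(P_0,\ P_1-P_0,\ P_2-2P_1+P_0).
\]
The vector $(1,z,z^2)$ becomes $\mathbf m(\zeta)=(1,\zeta,\zeta^2)$, and the last two generators are unchanged. By (\ref{eq:kl}) and (\ref{eq:V}), the flow of $V_\theta$ is given by $\dot w=-w^2$ and:
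\begin{equation}\label{eq:m}
\begin{split}
\dot m_0&=-m_0^2+\theta^2m_1^2,\\
\dot m_1&=-m_1\big(2m_0+(1+\theta)m_1+\theta(1-\theta)m_2\big),\\
\dot m_2&=-2m_0m_2-m_1^2-2(1+\theta)m_1m_2-\theta(2-\theta)m_2^2 .
\end{split}
\end{equation}
At $m=\mathbf m(\zeta)$, the right hand side equals:
\begin{equation}\label{eq:rank1}
-(1-\theta^2\zeta^2)\,\mathbf m(\zeta)-\chi\,\mathbf m'(\zeta).
\end{equation}

\medskip
\textbf{Proof of (iii).} The cone $\cK_1=\{m_1=0,\ m_2\ge0,\ w\ge m_0\ge0\}$ is invariant by (\ref{eq:m}), so assume $\kappa\ne1$. We use Nagumo's theorem \cite{Nagumo} in the following form. A closed convex cone is forward invariant under a locally Lipschitz field $V$, provided that $\varphi(V(x))\ge0$ for every $x$ in the cone and every linear form $\varphi$ which is non-negative on the cone and vanishes at $x$.

Write such a form as $\varphi=\nu w-c_0m_0-c_1m_1+c_2m_2$, and let $Q(\zeta)=c_0+c_1\zeta-c_2\zeta^2$. Non-negativity on $\cK_\kappa$ means that $\nu\ge0$, $c_2\ge0$, and $Q\le\nu\Omega$ on $I_\kappa$. In particular, $Q$ is concave. By scaling we may take $\nu\in\{0,1\}$. We must show that:
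\[
\cR:=\nu w^2+c_0\dot m_0+c_1\dot m_1-c_2\dot m_2\le0 .
\]
The point $x$ is a finite positive combination of generators on which $\varphi$ vanishes. Thus:
\[
m=\sum_i\mu_i\mathbf m(\zeta_i)+\mu\,(0,0,1),\qquad\mu_i>0,\quad\mu\ge0,\quad c_2\mu=0,
\]
where each $\zeta_i$ is a \emph{contact point}, meaning that $Q(\zeta_i)=\nu\Omega(\zeta_i)$. A contact point minimizes $\nu\Omega-Q$ on $I_\kappa$. Whether it is interior or an endpoint, it therefore satisfies:
\begin{equation}\label{eq:contact}
\zeta_iQ'(\zeta_i)\ge\nu\,\zeta_i\Omega'(\zeta_i)\ge0 .
\end{equation}

\emph{Step 1: reductions.} If $\mu>0$, then $c_2=0$, and $m_2$ enters $\cR$ only through the term $-\theta(1-\theta)c_1m_1m_2$. In this case $c_1m_1=\sum_i\mu_i\zeta_iQ'(\zeta_i)\ge0$. Removing $\mu$ can only increase $\cR$, so we assume $\mu=0$.

Suppose that $\nu=0$. A non-positive concave quadratic on $I_\kappa$ is either identically zero, in which case $\cR=0$, or has at most one zero there. In the second case, either $m=0$, or $\cR=-\mu_1^2\chi(\zeta_1)Q'(\zeta_1)\le0$ by (\ref{eq:rank1}) and (\ref{eq:contact}).

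From now on $\nu=1$. Substituting $w=c_0m_0+c_1m_1-c_2m_2$ turns $\cR$ into a quadratic form $\sum_{i,j}R_{ij}m_im_j$, with $R$ symmetric. From (\ref{eq:m}):
\begin{equation}\label{eq:R}
R_{01}=-(1-c_0)c_1,\qquad R_{02}=(1-c_0)c_2,\qquad R_{22}=c_2^2+\theta(2-\theta)c_2\ge0 .
\end{equation}
Also $c_0=Q(0)\le\omega<1$. Let $R(\zeta,\zeta')=\mathbf m(\zeta)^\top R\,\mathbf m(\zeta')$. By bilinearity, it suffices to prove that $R(\zeta_1,\zeta_2)\le0$ for every pair of contact points.

\emph{Step 2: equal contact points.} By (\ref{eq:rank1}), for all $\zeta$:
\begin{equation}\label{eq:rho}
\rho(\zeta):=R(\zeta,\zeta)=Q\,(Q-1+\theta^2\zeta^2)-\chi Q' .
\end{equation}
At a contact point, (\ref{eq:contact}) gives $\rho\le\Omega(\Omega-1+\theta^2\zeta^2)-\chi\Omega'$. For $|\zeta|\ge|\zeta_*|$, the right hand side vanishes by (\ref{eq:Om}). Otherwise it equals $\omega\theta^2(\zeta^2-\zeta_*^2)\le0$.

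\emph{Step 3: $|\zeta_1|<|\zeta_2|$ and $|\zeta_1|\le|\zeta_*|$.} Here $Q(\zeta_1)=\omega$. Since $\Omega'(\zeta_1)=0$, the outward derivative of $Q$ at $\zeta_1$ is non-positive. As $Q$ is concave and $Q(\zeta_2)\ge\omega$, we must have $Q\equiv\omega$. Then $|\zeta_2|\le|\zeta_*|$, and $R(\zeta_1,\zeta_2)=\omega\theta^2(\zeta_1\zeta_2-\zeta_*^2)\le0$.

\emph{Step 4: $|\zeta_*|<|\zeta_1|<|\zeta_2|$.} Let $\langle\cdot\rangle$ denote the mean value over the interval between $\zeta_1$ and $\zeta_2$. We will show that:
\begin{equation}\label{eq:key}
\frac{R(\zeta_1,\zeta_2)}{\zeta_1\zeta_2}\ \le\ \Big\langle\frac{\rho}{\zeta^2}\Big\rangle\ \le\ 0 .
\end{equation}
This is enough, because $\zeta_1\zeta_2>0$.

We begin with the second inequality. By concavity and (\ref{eq:contact}) at $\zeta_2$, the function $Q$ is non-decreasing outward on this interval, and hence positive there. Define:
\[
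\Phi=\frac{z^{1+\theta}}\zeta\Big(\frac1Q-\frac1\Omega\Big),\qquad H=\frac{A(z)\,Q^2}{z^\theta}.
\]
Equations (\ref{eq:Om}) and (\ref{eq:rho}) give:
\[
\chi\Big(\frac1Q-\frac1\Omega\Big)'=\frac\rho{Q^2}+(1-\theta^2\zeta^2)\Big(\frac1Q-\frac1\Omega\Big),
\qquad\text{that is,}\qquad H\Phi'=\frac\rho{\zeta^2}.
\]
The function $\Phi$ vanishes at $\zeta_1$ and $\zeta_2$, and $\zeta\Phi\ge0$ because $Q\le\Omega$. By Lemma \ref{le:Pi}(i), $\zeta H'\ge0$. Integration by parts yields $\langle\rho/\zeta^2\rangle=-\langle\Phi H'\rangle\le0$.

For the first inequality, let $\Delta=\zeta_2-\zeta_1$. We have:
\[
\langle\zeta^{-2}\rangle=\frac1{\zeta_1\zeta_2},\qquad\langle2\zeta\rangle=\zeta_1+\zeta_2,\qquad\langle\zeta^2\rangle=\zeta_1\zeta_2+\frac{\Delta^2}3 .
\]
The terms in $R_{00}$, $R_{11}$ and $R_{12}$ therefore cancel in the difference, which leaves:
\begin{equation}\label{eq:diff}
\frac{R(\zeta_1,\zeta_2)}{\zeta_1\zeta_2}-\Big\langle\frac\rho{\zeta^2}\Big\rangle
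=R_{01}\Big(\frac1{\zeta_1}+\frac1{\zeta_2}-2\Big\langle\frac1\zeta\Big\rangle\Big)+R_{02}\frac{\Delta^2}{\zeta_1\zeta_2}-R_{22}\frac{\Delta^2}3 .
\end{equation}
By (\ref{eq:contact}), Lemma \ref{le:Pi}(iii), and tangency at the interior point $\zeta_1$:
\[
\zeta_2Q'(\zeta_2)\ge\zeta_2\Omega'(\zeta_2)\ge\zeta_1\Omega'(\zeta_1)=\zeta_1Q'(\zeta_1).
\]
This says that $c_1\operatorname{sgn}(\zeta_1)\ge2c_2(|\zeta_1|+|\zeta_2|)$. The Cauchy--Schwarz inequality gives $\langle1/|\zeta|\rangle\le(\zeta_1\zeta_2)^{-1/2}$, and so:
\[
\frac1{|\zeta_1|}+\frac1{|\zeta_2|}-2\Big\langle\frac1{|\zeta|}\Big\rangle
\ge\frac{\big(\sqrt{|\zeta_2|}-\sqrt{|\zeta_1|}\big)^2}{\zeta_1\zeta_2}
\ge\frac{\Delta^2}{2(|\zeta_1|+|\zeta_2|)\,\zeta_1\zeta_2}.
\]
Combining these two bounds with (\ref{eq:R}), the first term on the right of (\ref{eq:diff}) is at most $-R_{02}\Delta^2/(\zeta_1\zeta_2)$. Since $R_{22}\ge0$, the difference (\ref{eq:diff}) is non-positive. This proves (\ref{eq:key}), and hence (iii).

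\medskip
\textbf{Proof of (iv).} By (\ref{eq:rank1}), the trajectory has the form $m=h\,\mathbf m(\zeta)$ and $w=1/(1+\eta)$, where $\eta$ is time and:
\[
\dot h=-h^2(1-\theta^2\zeta^2),\qquad\dot\zeta=-h\chi,\qquad h(0)=1,\qquad\zeta(0)=\kappa-1 .
\]
So $\zeta$ moves monotonically toward $0$. By (i) and (iii), $h$ is bounded, and the trajectory is global. As a function of $\zeta$, the ratio $h/w$ satisfies (\ref{eq:ODE}) and equals $1$ at $z=\kappa$. Hence $h/w=\Pi_\kappa(z)\ge1$. It follows that $\int_0^\infty h\,d\eta=\infty$, so $\zeta$ tends to $0$ and passes through $\zeta_*$ in finite time. At that time $P_0/w=F(\kappa)$.
\end{proof}

\end{appendices}

\end{document}
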